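\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\s}{\mathsf{s}}
\newcommand{\tsink}{\mathsf{t}}
\newcommand{\Net}{\mathsf{G}}
\newcommand{\NetW}{\mathsf{G}^{\mathrm{w}}}
\newcommand{\li}{\ell_{ij}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Primal Proof of the Min-Cut Formulation\\ of Ollivier--Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Micaletto showed that the Ollivier--Ricci curvature of an edge is given by one minimum cut, in a network whose size is linear in the nearby adjacency lists. The proof passes through linear programming duality, total unimodularity, a normalization of the potentials, and maximum-weight closures. We give a proof with none of these steps. An optimal transport plan, repeated on every level of the network, is a flow of the required value. It is maximum because an augmenting path would show how to make the plan cheaper. The argument depends only on which nodes can reach which, so it covers the layered and the linear-size networks together, for arbitrary real masses. Integral optimal potentials follow as a corollary, as does a distance-free network for measures of any radius.
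\end{abstract}

\section{Introduction}
\label{sec:intro}

The Ollivier--Ricci (OR) curvature of an edge \citep{ollivier} records how cheaply a random step from one endpoint can be transported to a random step from the other. Its uses include community detection \citep{ni} and the analysis of message-passing networks \citep{nguyen}. \citet[Theorems~1 and~7]{micaletto} proved that moving a total mass $A$ across distances in $\{1,\dots,D\}$ costs exactly $DA-F$, where $F$ is the maximum flow value of a layered network. For curvature one can take $D=3$ and replace this network by one of linear size.

The difficulty is the upper bound on $F$. Micaletto's proof obtains it from an optimal solution of the dual transport problem. The proofs of two older, closely related identities, for dynamic flows \citep{ff58} and for weighted matchings \citep{kao}, do the same. Each must first obtain optimal potentials, then convert them into a cut or a cover, and then evaluate it.

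We show that the potentials can be left out. Put the source at level $0$ and the sink at level $D+1$, and repeat an optimal plan on the levels in between. An augmenting path has to climb $D+1$ levels, and it describes a chain of reassignments that saves at least $D+1$ per unit of mass. Closing the chain costs at most $D$, so no such path exists.

The two theorems and their networks are Micaletto's. Repeating a flow over the levels is the idea of \citet{ff58}, and improving a plan along a cycle is classical \citep{klein}. Our contribution is the direct proof of maximality, together with a reachability condition under which one proof serves all the networks.

\paragraph{Contributions.}
\begin{itemize}
\item[(C1)] \textbf{Reduction} (Section~\ref{sec:reduction}). We derive $\W=DA-F$ from the definition of $\W$ as a minimum over plans, for every $D$ and all real masses (Theorem~\ref{thm:main}). Duality with integral potentials in the range $\{0,\dots,D\}$ is a consequence (Corollary~\ref{cor:dual}).
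\item[(C2)] \textbf{Distance-free networks} (Section~\ref{sec:witness}). The linear-size network is correct by a check of four pairs of levels, and we recover its size and construction bounds (Theorem~\ref{thm:witness}). A similar check handles $r$-step walks and balls (Proposition~\ref{prop:radius}).
\end{itemize}
Complete proofs are in Appendix~\ref{app:proofs}.

\section{Background and Related Work}
\label{sec:background}

\paragraph{Ollivier--Ricci curvature.}
We follow the notation of \citet{micaletto}. The graph $G=(V,E)$ is finite, simple, connected and undirected, and $\dist$ is its hop metric. A vertex $u$ has neighbourhood $\N(u)$, degree $d_u$, and a probability measure $m_u$. The measure is \emph{one-step} if it is supported on $\N[u]=\N(u)\cup\{u\}$. An edge $(i,j)$ has curvature $1-\W(m_i,m_j)$, where $\W$ is the least expected distance under a coupling.

Put $\mu=m_i-m_j$, $P=\{\mu>0\}$, $N=\{\mu<0\}$, $\nu=-\mu|_N$, and $A=\mu(P)=\nu(N)$. A \emph{plan} is a function $\pi\ge0$ on $P\times N$ with $\sum_y\pi(x,y)=\mu(x)$ and $\sum_x\pi(x,y)=\nu(y)$. As is standard,\footnote{Take an optimal coupling with the most mass on the diagonal. No vertex $z$ both receives and sends mass, since replacing moves $x\to z$ and $z\to y$ by $x\to y$ and $z\to z$ would enlarge the diagonal at no extra cost. The off-diagonal part is therefore a plan. Conversely, adding $\min\{m_i,m_j\}$ on the diagonal turns a plan into a coupling of equal cost.}
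\begin{equation}
\label{eq:primal}
\W(m_i,m_j)=\W(\mu^+,\mu^-)=\min_{\pi}\sum_{x\in P,\,y\in N}\pi(x,y)\dist(x,y),
\end{equation}
and the minimum is attained by compactness.

\paragraph{Flows.}
The proof of Theorem~\ref{thm:main} uses two elementary facts about finite networks with real capacities \citep[Chapter~I]{ff62}.
\begin{itemize}
\item[(F1)] An $\s$--$\tsink$ flow is a sum of flows along $\s$--$\tsink$ paths and along cycles.
\item[(F2)] A flow is maximum if it has no \emph{augmenting path}, that is, no simple $\s$--$\tsink$ path each of whose steps follows an unsaturated arc or reverses an arc that carries flow.
\end{itemize}
The maximum flow value is also the capacity of a minimum cut.

\paragraph{Proofs through potentials.}
\citet{micaletto} passes to the dual of \eqref{eq:primal} and takes an integral optimum by total unimodularity. The potentials are then raised, truncated and shifted into a fixed range, encoded in unary as in \citet{hochbaum}, and handed to the closure theorem of \citet{picard}. Two further arguments about closed sets, one to delete arcs and one to insert relay nodes, lead to the linear-size network.

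The layered network also has older relatives. If its levels are read as time, it is a time-expanded network, and the identity can be deduced from the theorem of \citet{ff58} that temporally repeated flows are optimal. That theorem is proved by building a cut from optimal dual variables; \citet[Theorem~3.2]{skutella} gives a short account that starts from linear programming duality. For unit masses, the identity is essentially the unfolding lemma of \citet[Lemma~4.1]{kao} with weights $D-\dist$. Their proof is brief, but it starts from the integral min--max theorem for weighted matchings \citep{egervary}.

Walks in a layered network have been projected to the underlying graph for other purposes: by \citet[Section~3]{schloter} for minimum-cost flows over time, and by \citet{gamlath} for approximate weighted matching.

\section{An Optimal Plan, Repeated, Is a Maximum Flow}
\label{sec:reduction}

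In this section $\mu$ is any signed measure of total mass zero on a finite metric space. We define $P,N,\nu,A$ as above and assume that $\dist$ takes values in $\{1,\dots,D\}$ on $P\times N$.

\begin{definition}[Faithful network]
\label{def:faithful}
A network of \emph{depth} $D$ has a source $\s$, a sink $\tsink$, nodes $a_{x,\tau}$ ($x\in P$, $2\le\tau\le D$), nodes $b_{y,\sigma}$ ($y\in N$, $1\le\sigma\le D-1$), and possibly finitely many auxiliary nodes. It has \emph{source arcs} $\s\to a_{x,\tau}$ of capacity $\mu(x)$ and \emph{sink arcs} $b_{y,\sigma}\to\tsink$ of capacity $\nu(y)$. All other arcs are \emph{inner}: they have infinite capacity and avoid $\s$ and $\tsink$. The network is \emph{faithful} if, for all $a_{x,\tau}$ and $b_{y,\sigma}$,
\begin{equation}
\label{eq:faithful}
a_{x,\tau}\text{ reaches }b_{y,\sigma}\text{ along inner arcs}\quad\Longleftrightarrow\quad\dist(x,y)\le\tau-\sigma.
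\end{equation}
\end{definition}

Micaletto's \emph{layered closure network} $\Net_D(\mu)$ has depth $D$ and no auxiliary nodes. Its inner arcs are the chains $a_{x,\tau+1}\to a_{x,\tau}$ and $b_{y,\sigma+1}\to b_{y,\sigma}$ and the crossing arcs $a_{x,\tau}\to b_{y,\tau-\dist(x,y)}$, each present whenever both of its ends exist.

\begin{theorem}
\label{thm:main}
The network $\Net_D(\mu)$ is faithful, and the maximum flow value $F$ of every faithful network of depth $D$ satisfies $\W(\mu^+,\mu^-)=DA-F$.
\end{theorem}

\begin{proof}[Proof sketch]
Take an optimal plan $\pi$ and send $\pi(x,y)$ from $a_{x,\tau}$ to $b_{y,\tau-\dist(x,y)}$ for each of the $D-\dist(x,y)$ possible values of $\tau$. This flow has value $DA-\W$. With its levels erased, an augmenting path becomes an alternating sequence of decreases and increases of $\pi$, whose costs telescope to at most $-(D+1)$. One more increase, of cost at most $D$, restores the marginals and contradicts optimality. Appendix~\ref{app:main} gives the full proof.
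\end{proof}

For $\Net_D(\mu)$ this is Theorem~1 of \citet{micaletto}. The proof does not use the triangle inequality, so it too holds for arbitrary costs in $\{1,\dots,D\}$. The potentials from which the original proof starts can now be read off a cut.

\begin{corollary}[Integral potentials]
\label{cor:dual}
Fix a minimum cut of a faithful network of depth $D$. Let $D-u_x$ be the number of its arcs of the form $\s\to a_{x,\tau}$, and $v_y$ the number of the form $b_{y,\sigma}\to\tsink$. Then $u\in\{1,\dots,D\}^P$ and $v\in\{0,\dots,D-1\}^N$ maximize $\sum_x\mu(x)u_x-\sum_y\nu(y)v_y$ over all real vectors with $u_x-v_y\le\dist(x,y)$ on $P\times N$. The maximum is $\W(\mu^+,\mu^-)$.
\end{corollary}

\paragraph{Relation to the dual proofs.}
All we use about an optimal plan is that no cyclic exchange improves it. This is also the first step of the usual elementary construction of optimal potentials, which goes on to define them as shortest-path distances \citep[Chapter~9]{ahuja}. A dual proof made self-contained in that way would still have to build the cut and compute its capacity. Here one telescoping sum replaces everything after the first step.

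\section{Networks Read from the Adjacency Lists}
\label{sec:witness}

Let $m_i,m_j$ be one-step measures on an edge $(i,j)$. Any $x\in P$ and $y\in N$ are distinct and joined through $i$ and $j$, so $1\le\dist(x,y)\le3$. A \emph{witness} is a vertex with a neighbour in $P$ and a neighbour in $N$. Write $\li=d_i+d_j+\sum_{z\in P\cup N}d_z$. The next network replaces the complete bipartite graph around each witness by a star, in the manner of \citet{feder}.

\begin{definition}[Witness network; \citealp{micaletto}]
\label{def:witness}
The network $\NetW$ has depth $3$ and one auxiliary node $h_w$ for each witness $w$. For $x\in P$, $y\in N$ and witnesses $w$, its inner arcs are
\begin{itemize}
\item the \emph{chain arcs} $a_{x,3}\to a_{x,2}$;
\item the \emph{edge arcs} $a_{x,3}\to b_{y,2}$ and $a_{x,2}\to b_{y,1}$, if $xy\in E$;
\item the \emph{relay arcs} $a_{x,3}\to h_w$, if $xw\in E$, and $h_w\to b_{y,1}$, if $wy\in E$.
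\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:witness}
Let $m_i,m_j$ be one-step measures, and let $F^{\mathrm w}$ be the maximum flow value of $\NetW$.
\begin{itemize}
\item[(i)] $\W(m_i,m_j)=3A-F^{\mathrm w}$.
\item[(ii)] There are at most $3\li+2$ nodes and at most $5\li$ arcs in $\NetW$.
\item[(iii)] The network can be built from the adjacency lists in $O(\li)$ time, using an array of size $O(|V|)$ that is initialized once for the whole graph.
\end{itemize}
\end{theorem}

This is Theorem~7 of \citet{micaletto}. For (i) it suffices to check \eqref{eq:faithful}, which amounts to saying that two distinct vertices are within distance $2$ exactly when they are adjacent or share a neighbour. Parts (ii) and (iii) count adjacency entries, much as in the original (Appendix~\ref{app:witness}).

\paragraph{Larger supports.}
\citet[Appendix~D]{micaletto} leaves a distance-free network for radius $r\ge2$ to future work. Time-expanding the graph itself \citep{ff58} gives one. Suppose that $m_i$ and $m_j$ are supported within distance $r\ge1$ of $i$ and $j$, respectively. Let $Q$ be the set of vertices within distance $r-1$ of $P\cup N$, and let $H$ be the graph formed by the edges that meet $Q$.

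\begin{proposition}[Any radius]
\label{prop:radius}
Consider the network of depth $2r+1$ with auxiliary nodes $h_{w,k}$ ($w\in V(H)$, $1\le k\le2r+1$) and inner arcs $a_{x,\tau}\to h_{x,\tau}$, $h_{y,\sigma}\to b_{y,\sigma}$, and $h_{w,k+1}\to h_{w',k}$ whenever $w'=w$ or $ww'\in E(H)$. It has $O\bigl(r\sum_{w\in Q}d_w\bigr)$ arcs, and its maximum flow value $F$ satisfies $\W(m_i,m_j)=(2r+1)A-F$.
\end{proposition}

\section{Limitations and Conclusion}
\label{sec:conclusion}

As in the original theorem, distances must be integers and the network grows with $D$. The optimal plan appears only in the analysis, so the proof does not change the running time of Micaletto's solver. We have not implemented the network of Proposition~\ref{prop:radius}, which can be large when balls grow quickly. What the proof shows is that the min-cut formulation follows from the levels of the network and the absence of an improving exchange. To justify another such network, it is enough to check \eqref{eq:faithful}.

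\appendix

\section{Proofs}
\label{app:proofs}

The letters $x$ and $y$ always denote points of $P$ and $N$, respectively. We assume $A>0$, since otherwise $P=N=\emptyset$ and there is nothing to prove.

\subsection{Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{The network.} An inner path of $\Net_D(\mu)$ from $a_{x,\tau}$ to $b_{y,\sigma}$ descends the chain of $x$, drops $\dist(x,y)$ levels along one crossing arc, and descends the chain of $y$. Such a path exists exactly when $\dist(x,y)\le\tau-\sigma$, so $\Net_D(\mu)$ is faithful.

In any faithful network, only the first and last arcs of an $\s$--$\tsink$ path have finite capacity, and \eqref{eq:faithful} determines which pairs of them occur. By (F1), a flow can be transferred path by path to any other faithful network, so all of them have the same $F$. We work in the one whose inner arcs are all the arcs $a_{x,\tau}\to b_{y,\sigma}$ with $\dist(x,y)\le\tau-\sigma$.

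\emph{The flow.} Let $\pi$ be an optimal plan. For every pair $(x,y)$ and every $\tau$ with $\dist(x,y)<\tau\le D$, send $\pi(x,y)$ along
\[
\s\to a_{x,\tau}\to b_{y,\tau-\dist(x,y)}\to\tsink.
\]
The resulting flow $f$ has value $\sum_{x,y}\pi(x,y)\,(D-\dist(x,y))=DA-\W$. It is feasible because
\begin{equation}
\label{eq:load}
f(\s,a_{x,\tau})=\sum_{y:\ \dist(x,y)<\tau}\pi(x,y)\le\mu(x),
\qquad
f(b_{y,\sigma},\tsink)=\sum_{x:\ \dist(x,y)\le D-\sigma}\pi(x,y)\le\nu(y).
\end{equation}

\emph{Exchanges.} Let $R$ be the digraph on $P\cup N$ with an arc $x\to y$ of length $\dist(x,y)$ for every pair, and an arc $y\to x$ of length $-\dist(x,y)$ whenever $\pi(x,y)>0$. No closed walk in $R$ has negative length. Otherwise, add $\varepsilon$ to $\pi(x,y)$ each time the walk uses $x\to y$, and subtract $\varepsilon$ each time it uses $y\to x$. The two kinds of arc alternate, so the marginals are unchanged, and a small $\varepsilon>0$ gives a cheaper plan.

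\emph{Maximality.} Give $\s$ the level $0$, $\tsink$ the level $D+1$, and every other node its second index. Suppose that $f$ has an augmenting path. Replace each of its steps by an arc of $R$, as follows.
\begin{itemize}
\item The first step $\s\to a_{x,\tau}$ is unsaturated. By \eqref{eq:load}, some $y_0$ has $\pi(x,y_0)>0$ and $\dist(x,y_0)\ge\tau$. Take $y_0\to x$, of length at most $0-\tau$.
\item For a step $a_{x,\tau}\to b_{y,\sigma}$, take $x\to y$, of length at most $\tau-\sigma$.
\item A step $b_{y,\sigma}\to a_{x,\tau}$ reverses an arc that carries flow, so $\pi(x,y)>0$ and $\dist(x,y)=\tau-\sigma$. Take $y\to x$, of length $\sigma-\tau$.
\item The last step $b_{y,\sigma}\to\tsink$ is unsaturated. By \eqref{eq:load}, some $x_0$ has $\pi(x_0,y)>0$ and $\dist(x_0,y)\ge D+1-\sigma$. Take $y\to x_0$, of length at most $\sigma-(D+1)$.
\end{itemize}
These arcs form a walk from $y_0$ to $x_0$. Each has length at most the level before the step minus the level after it, so the walk has length at most $-(D+1)$. The arc $x_0\to y_0$ has length at most $D$ and completes a closed walk of negative length, a contradiction. By (F2), $f$ is maximum, and $F=DA-\W$.
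\end{proof}

\subsection{Corollary~\ref{cor:dual}}

\begin{proof}
The cut has finite capacity $F$, so it contains only source and sink arcs, and
\[
F=\sum_x\mu(x)(D-u_x)+\sum_y\nu(y)v_y.
\]
By Theorem~\ref{thm:main}, the objective at $(u,v)$ is $DA-F=\W$. The stated ranges hold because each point has $D-1$ source or sink arcs.

Fix $(x,y)$. For each $\tau$ with $\dist(x,y)<\tau\le D$, condition \eqref{eq:faithful} forces the cut to contain $\s\to a_{x,\tau}$ or $b_{y,\tau-\dist(x,y)}\to\tsink$. Different values of $\tau$ give different arcs, so $(D-u_x)+v_y\ge D-\dist(x,y)$, and $(u,v)$ is feasible. Finally, for an optimal plan $\pi$, every feasible $(u',v')$ has objective $\sum_{x,y}\pi(x,y)(u'_x-v'_y)\le\W$.
\end{proof}

\subsection{Theorem~\ref{thm:witness}}
\label{app:witness}

\begin{proof}
(i) We check \eqref{eq:faithful} for the four pairs $(\tau,\sigma)$. For $(2,2)$ there is no inner path, and $\dist(x,y)\le0$ is impossible. For $(2,1)$ and $(3,2)$ the only possible path is an edge arc, present exactly when $\dist(x,y)=1$. For $(3,1)$ the paths are $a_{x,3}\to a_{x,2}\to b_{y,1}$ if $xy\in E$, and $a_{x,3}\to h_w\to b_{y,1}$ for each common neighbour $w$, which is necessarily a witness. One of these exists exactly when $\dist(x,y)\le2$. Hence $\NetW$ is faithful and Theorem~\ref{thm:main} applies.

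(ii) An \emph{entry} is a pair $(z,w)$ with $z\in P\cup N$ and $w\in\N(z)$. There are at most $\li$ entries, and every $z$ has at least one. Charge to the first entry of $z$ its two nodes and its source, sink and chain arcs, of which there are at most three. Charge each $h_w$ to some entry $(z,w)$, and each relay arc to the entry that defines it. Of the two edge arcs of $xy$, charge one to $(x,y)$ and one to $(y,x)$. This accounts for everything except $\s$ and $\tsink$, and each entry receives at most three nodes and five arcs.

(iii) We count reading a mass, and an arithmetic operation on masses, as one step. Keep one record of constant size per vertex, blank between calls. Scan $\N[i]$ and $\N[j]$ to enter $\mu$ in the records. This identifies $P$ and $N$; create their nodes and their source, sink and chain arcs, and store pointers to the nodes in the records. In a first pass over the entries $(z,w)$, set one flag at $w$ if $z\in P$ and another if $z\in N$. The witnesses are the vertices with both flags. In a second pass, output the edge and relay arc of each entry, where present, creating $h_w$ when it is first needed. Then rescan the same lists to blank the records. Each scan takes $O(\li)$ time.
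\end{proof}

\subsection{Proposition~\ref{prop:radius}}

\begin{proof}
Distances on $P\times N$ lie in $\{1,\dots,2r+1\}$. By construction, $a_{x,\tau}$ reaches $b_{y,\sigma}$ exactly when $H$ has an $x$--$y$ path of length at most $\tau-\sigma$. Now $\tau-\sigma\le2r$, and every edge of an $x$--$y$ path in $G$ of length at most $2r$ has an endpoint within distance $r-1$ of $x$ or of $y$. Every such path therefore lies in $H$. So the network is faithful and Theorem~\ref{thm:main} applies. The graph $H$ has at most $\sum_{w\in Q}d_w$ edges and at most twice as many vertices, and each edge or vertex contributes $O(r)$ arcs.
\end{proof}

\end{document}
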